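# Mutation-Bias Learning with Vanishing Mutation: Almost Sure Convergence at a Sharp Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutation-bias learning with direct policy updates (MBL-DPU) adds a linear mutation term to Cross learning. Bauer, West, Alonso and Broom showed that it returns infinitely often to a neighbourhood of equilibrium when its mean dynamics is globally stable. We let the learning rate and the mutation strength decrease, and obtain almost sure convergence to an exact Nash equilibrium. In monotone games, which include all two-player and polymatrix zero-sum games, one explicit schedule suffices. We identify the limit and show that, with $n$ strategies per player, the Nash gap is almost surely $O(\sqrt n\,(\log\log t/t)^{1/4})$. No deterministic schedule shared by the players improves on this order, in $t$ or in $n$. We also give a bound for all finite times which improves the known anytime $t^{-1/4}$ guarantees for learning from one's own payoffs, and we prove convergence in potential games.

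## 1 Introduction

A reinforcement learner in a repeated game may see nothing but its own action and payoff. Cross learning [11] is among the simplest rules for this situation. It follows the replicator dynamics when its steps are small [7], and so inherits the failure of that dynamics to approach mixed equilibria of zero-sum games. Mutation can stabilise such equilibria [3], and Bauer, West, Alonso and Broom [4] built MBL-DPU on this observation.

Their main result [4, prop. 3.2] concerns a unique interior Nash equilibrium approximated by stable mutation equilibria. For each neighbourhood of it, there are fixed parameters with which the process almost surely visits the neighbourhood infinitely often. The process may also leave infinitely often, and no rate is given. The general zero-sum case and a schedule for reducing mutation are left there for further work.

### Contribution

We keep the update rule of [4] and vary only its two scalar parameters.

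* In every monotone game, MBL-DPU converges almost surely to a specified Nash equilibrium, from every initial state. Equilibria need not be unique or interior. We bound the Nash gap asymptotically and at all finite times (theorem 3.1).
* The asymptotic bound is sharp up to an absolute constant, among all deterministic schedules shared by the players (theorem 3.2).
* In arbitrary games, global stability of the mutation equilibria yields almost sure convergence in place of recurrence (proposition 3.3).
* The schedule for monotone games also drives the Nash gap to zero in every potential game (proposition 3.4).

Section 2 fixes notation, section 3 states the results and section 4 gives examples. All proofs are in appendix A.

### Related work

Linear reinforcement rules for zero-sum games go back to work on learning automata [18, 21]. Abe, Sakamoto and Iwasaki [1] proved convergence of the replicator-mutator dynamics in two-player zero-sum games, and we use their relative entropy as a Lyapunov function. A multiplicative version that observes full or noisy payoff vectors is studied in [2].

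For players who observe only their own actions and payoffs, Cai, Luo, Wei and Zheng obtained high-probability last-iterate rates $\tilde O(t^{-1/8})$ in matrix games [8] and $\tilde O(t^{-1/5})$ in zero-sum polymatrix games [9]. Fiegel et al. [12] reached the exponent $1/4$ with a fixed horizon or coupled players, and gave a lower bound of that order in $L^2$. Our lower bound is an almost sure statement about MBL-DPU and does not rely on theirs. Faster rates are known when opponents' actions are observed [15].

The closest upper bounds are those of Fiegel et al. [13] and Zhang [22]. Both use log-barrier mirror descent and hold with high probability at all times. For two-player zero-sum games with $n$ strategies each and fixed confidence, they compare with ours as follows.

| Result | Nash gap |
|---|---|
| Fiegel et al. [13] | $C_n\,t^{-1/4}\log t$, with $C_n$ at least linear in $n$ |
| Zhang [22], for one state | $\tilde O(n\,t^{-1/4})$ |
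| Theorem 3.1(ii), all times | $O\big(n^{5/8}(n+\log\log t)^{1/4}\,t^{-1/4}\big)$ |
| Theorem 3.1(i), asymptotically | $O\big(n^{1/2}(\log\log t)^{1/4}\,t^{-1/4}\big)$ |

Several of our tools have precedents. A norm of the regularised payoff vector and an exponential supermartingale are used in [13], and comparison with a noise-free reference policy is used in [22]. Mutation equilibria form a weighted central path, and lemma A.2 adapts classical interior-point arguments [14, 19]. The lower bound ends with a non-convergence argument in the tradition of [20], and its count of exits over dyadic blocks has a counterpart in a different model in [10]. Proposition 3.3 uses the ODE method [5]. For exponential weights in potential games, see [16].

## 2 Preliminaries

**Finite normal-form games.** There are $N$ players with finite strategy sets $A_i$ and payoffs $r_i\in[0,1]$. Let $\mathcal D$ be the product of their simplices. For $x\in\mathcal D$ put $f_{ih}(x)=\mathbb E[r_i\mid x,a_i=h]$ and $\bar f_i(x)=\sum_hx_{ih}f_{ih}(x)$. When the player index is omitted, $h$ ranges over the pure strategies of all players, and $\bar f$ refers to the owner of $h$. Norms are Euclidean unless indicated.

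**Nash equilibrium.** The *Nash gap*
$$\Gamma(x)=\frac1N\sum_i\Big(\max_{h\in A_i}f_{ih}(x)-\bar f_i(x)\Big)$$
vanishes exactly at Nash equilibria.

**Monotone and potential games.** A game is *monotone* if
$$\langle f(x)-f(y),x-y\rangle\le0\qquad\text{for all }x,y\in\mathcal D.\tag{2.1}$$
Two-player and polymatrix constant-sum games are monotone, because $f$ is linear and $\langle f(x),x\rangle$ is constant on $\mathcal D$. A *potential game* has a multilinear function $U$ such that $f_{ih}-\partial U/\partial x_{ih}$ does not depend on $h$.

**Replicator-mutator dynamics.** Fix an interior $c\in\mathcal D$ and put $n=1/\min_hc_h$. Then $|A_i|\le n$, and for uniform $c$ the number $n$ is the size of the largest strategy set. The dynamics with mutation strength $M>0$ is
$$\dot x_h=b_h(x,M):=x_h\big(f_h(x)-\bar f(x)\big)+M(c_h-x_h).\tag{RMD}$$
Its rest points are the *mutation equilibria*. They exist by Brouwer's theorem applied to $x\mapsto x+b(x,M)/(1+M)$, and they are interior. For interior $x$, rearranging (RMD) shows that
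$$b_h(x,M)\le Mc_h\ \text{ for all }h\quad\Longrightarrow\quad\Gamma(x)\le M.\tag{2.2}$$

## 3 Mutation-bias learning with vanishing mutation

A *schedule* is a deterministic sequence $(\theta_t,M_t)$, shared by the players, with $\theta_t>0$, $M_t\ge0$ and $\theta_t(1+M_t)\le1$. The last condition keeps the process in $\mathcal D$. Constant schedules give the algorithm of [4].

> **Algorithm 1 (MBL-DPU), for player $i$.** Start from any $X_{0,i}$. For $t=1,2,\dots$:
>
> 1. Draw $a_i$ from $X_{t-1,i}$ and observe the payoff $r_i$.
> 2. For all $h\in A_i$, set
> $$X_{t,ih}=X_{t-1,ih}+\theta_tr_i\big(\mathbf 1_{\{a_i=h\}}-X_{t-1,ih}\big)+\theta_tM_t\big(c_{ih}-X_{t-1,ih}\big).$$

Given $K\ge32$ and $\delta\in(0,1)$, let
$$\ell=n+\log(K/\delta),\qquad t_0=8Kn^2\ell,\qquad\tau_t=1+t/t_0,\qquad\ell_t=\ell+\log(1+\log\tau_t).$$
Our explicit schedule, which does not depend on the payoffs, is
$$M_t=\Big(\frac{2048\,Kn^2\ell_t}{t+t_0}\Big)^{1/4},\qquad\theta_t=\frac{Kn}{M_t\,(t+t_0)}.\tag{3.1}$$

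### Convergence of MBL-DPU

In a monotone game, let $B$ be the set of pure strategies used in at least one Nash equilibrium. Lemma A.2 shows that
$$\sum_{h\in B}c_h\log x_h+\sum_{h\notin B}c_h\log\big(\bar f(x)-f_h(x)\big)\tag{3.2}$$
has a unique maximiser $x^c$ among the Nash equilibria.

**Theorem 3.1.** *Run MBL-DPU with schedule (3.1) in a monotone game, from any $X_0\in\mathcal D$.*

*(i) For every $K\ge32$, almost surely $\|X_t-x^c\|=O\big((\log\log t/t)^{1/4}\big)$, where the constant may depend on the game and on $c$ and $K$. For $K=32$, almost surely*
$$\limsup_{t\to\infty}\Big(\frac t{\log\log t}\Big)^{1/4}\Gamma(X_t)\le24\sqrt n.$$

*(ii) For $K=32\sqrt{Nn}$, with probability at least $1-\delta$,*
$$\Gamma(X_t)\le4M_t\le64\,N^{1/8}n^{5/8}(\ell_t/t)^{1/4}\qquad\text{for all }t\ge1.$$

**Theorem 3.2.** *There is an absolute constant $\kappa_0>0$ with the following property. For every $n\ge3$ there is an $n\times n$ constant-sum game in which MBL-DPU with uniform $c$, any schedule and any initial state satisfies*
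$$\limsup_{t\to\infty}\Big(\frac t{\log\log t}\Big)^{1/4}\Gamma(X_t)\ge\kappa_0\sqrt n\qquad\text{almost surely.}$$

The schedule in theorem 3.2 need not be monotone and may be chosen with knowledge of the game.

**The trade-off between accuracy and speed.** The following heuristic explains the rate. Mutation displaces the equilibrium by about $M$ and may damp oscillations by only $\theta M/n$ per round. Sampling noise then has size $\sqrt{n\theta/M}$. Forgetting earlier noise within $t$ rounds requires $\theta Mt/n\gtrsim1$. The error is therefore about $M+n/(M\sqrt t)$, which is smallest at $M=\sqrt n\,t^{-1/4}$.

**Attracting mutation limits.** The proof of recurrence in [4] uses global asymptotic stability of the mutation equilibria. When this holds for all small $M$, it gives convergence in any finite game.

**Proposition 3.3.** *Suppose that (RMD) has a globally asymptotically stable equilibrium $z(M)$ for every $M\in(0,\bar M]$. Then $z(M)$ tends to a Nash equilibrium $x^*$ as $M\to0$. For any $\theta_t\in(0,1/(1+\bar M)]$ with $\sum\theta_t=\infty$ and $\sum\theta_t^2<\infty$, there is a deterministic sequence $M_t\downarrow0$ such that $X_t\to x^*$ almost surely, from every initial state.*

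**Potential games.** These can have several stable mutation equilibria, so they need a separate argument.

**Proposition 3.4.** *In every potential game, schedule (3.1) gives $\Gamma(X_t)\to0$ almost surely. If there are finitely many Nash equilibria, $X_t$ converges to one of them.*

*Remark.* The proofs of the three convergence results apply unchanged to random payoffs in $[0,1]$ whose conditional means, given the past and the current actions, are those of the game.

## 4 Examples

**The games of [4].** We normalise payoffs by a common affine map. The three Rock-Paper-Scissors games are zero-sum, so theorem 3.1 applies. The version of Matching Pennies is monotone, since the sum of its two payoff matrices depends only on the row. The Prisoner's Dilemma is a potential game with a unique equilibrium, so proposition 3.4 applies. Our results do not cover three-player Matching Pennies, where [4] observe cycling.

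**Matching Pennies with idle strategies.** This is the game used for theorem 3.2. Each player has two *main* strategies, $1$ and $2$, and $n-2$ *idle* ones. Payoffs sum to $1$.

* If both strategies are main, player 1 receives $1$ when they match and $0$ otherwise.
* A main strategy receives $1$ against an idle one.
* Two idle strategies receive $1/2$ each.

For large $n$, most mutation goes to idle strategies. This costs order $M$ in the Nash gap, while the oscillation between the main strategies is damped only at rate about $2M/n$.

## 5 Discussion

Theorems 3.1 and 3.2 determine, up to an absolute constant, the best almost sure rate that a shared deterministic schedule can guarantee for MBL-DPU with uniform $c$ in zero-sum games. The rule attains it with a linear update, storing only the current mixed strategy and the time.

Several questions remain open. The time after which the $\sqrt n$ bound applies may depend on the game, and we do not know whether the factor $n^{7/8}$ in the finite-time bound can be lowered to $\sqrt n$. The lower bound does not cover schedules that differ between players or react to observed play, nor rules that adapt $c$. We have also not treated the logistic-choice variant of [4].

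## A Proofs

### A.1 Standard results and notation

Besides textbook martingale theory, we use the following results. For the first three see [6].

* *Puiseux expansion.* A bounded semialgebraic function of $M>0$ is, near $0$, a convergent power series in $M^{1/m}$ for some integer $m\ge1$.
* *Semialgebraic Sard theorem.* A polynomial on an affine space has finitely many critical values.
* *Łojasiewicz inequality.* If $\varphi,\psi$ are continuous and semialgebraic on $\mathcal D$, and $\psi=0$ implies $\varphi=0$, then $|\varphi|\le C|\psi|^\gamma$ for some $C$ and $\gamma\in(0,1]$.
* *Hoffman's bound* [17]. The distance to a non-empty polyhedron is at most a constant times the largest violation of its defining linear constraints.

Write $\mathcal F_t$ for the history up to round $t$ and $\mathbb E_t$ for conditional expectation given $\mathcal F_t$. Let $\mathcal T$ be the tangent space of $\mathcal D$. For interior points put $\mathrm{KL}(y\|x)=\sum_hy_h\log(y_h/x_h)$ and
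$$g_h(x,M)=b_h(x,M)/x_h=f_h(x)-\bar f(x)+Mc_h/x_h-M.$$

### A.2 Mutation equilibria of monotone games

The game is monotone throughout A.2–A.4.

**Lemma A.1.** *Equality holds in (2.1), the differences $f_{ih}-f_{ik}$ are affine, and $|\Gamma(x)-\Gamma(y)|\le\sqrt{2\,\mathrm{KL}(y\|x)/N}$.*

*Proof.* Let $F$ be the orthogonal projection of $f$ onto $\mathcal T$. Its Jacobian on $\mathcal T$ has trace zero, since $f_i$ does not depend on $x_i$. The symmetric part of the Jacobian is negative semidefinite, hence zero. This gives equality in (2.1). In orthonormal coordinates, $\partial_j\partial_kF_l$ is symmetric in $j,k$ and antisymmetric in $k,l$, so it vanishes and $F$ is affine.

Taking maxima over pure profiles $a$, we now have
$$N\Gamma(x)=\max_a\langle f(x),a-x\rangle=\max_a\langle f(a),a-x\rangle.$$
Hence $N|\Gamma(x)-\Gamma(y)|\le\|x-y\|_1$. Apply Pinsker's inequality to each player, then Cauchy–Schwarz. ∎

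Terms that are constant within a player are orthogonal to $\mathcal T$. So if $\tilde g$ is formed with a mutation parameter $\tilde c$, then
$$\langle g(x,M)-\tilde g(y,\tilde M),x-y\rangle=\sum_h\Big(\frac{Mc_h}{x_h}-\frac{\tilde M\tilde c_h}{y_h}\Big)(x_h-y_h).\tag{A.1}$$
For equal parameters the right side is $-M\sum_hc_h(x_h-y_h)^2/(x_hy_h)$. Thus the mutation equilibrium $z(M)$ is unique, and it is a semialgebraic function of $M$.

**Lemma A.2.** *The maximiser $x^c$ of (3.2) exists and is unique, and $z(M)=x^c+O(M)$.*

*Proof.* By the Puiseux expansion, $z=z(M)$ has a limit $z^*$, which is a Nash equilibrium by (2.2). Put $\sigma_h=\bar f-f_h$ and $s_h=Mc_h/z_h=\sigma_h(z)+M$.

A Nash equilibrium $x$ satisfies $\sigma(x)\ge0$ and $\langle\sigma(x),x\rangle=0$. Lemma A.1 gives $\langle s-\sigma(x),z-x\rangle=0$. Dividing by $M$ yields
$$\sum_hc_h\Big(\frac{x_h}{z_h}+\frac{\sigma_h(x)}{s_h}\Big)=N.\tag{A.2}$$
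All terms are non-negative and therefore bounded. It follows that $z^*$ has support $B$. On $B$ we then have $s_h=O(M)$, and hence $\sigma_h(x)=0$. Taking $x=z^*$ and $M\to0$ in (A.2), and using $\sum_hc_h=N$, shows that $\sigma_h(z^*)>0$ for every $h\notin B$. So $z_h=O(M)$ off $B$.

Fix one strategy $k\in B$ for each player. The Nash equilibria form the polytope in $\mathcal D$ given by $f_k=f_h$ on $B$, and by $x_h=0$ and $f_k\ge f_h$ off $B$. Define an affine map $L$ by $L_h(x)=x_h$ on $B$ and $L_h(x)=f_k(x)-f_h(x)$ off $B$. Let $l_h=z_h$ on $B$ and $l_h=s_h$ off $B$. Then $l=L(z)+O(M)$ and $l\to l^*:=L(z^*)>0$. Equation (A.2) and its limit read
$$\sum_hc_hL_h(x)/l_h=N=\sum_hc_hL_h(x)/l^*_h\qquad\text{for every Nash equilibrium }x.\tag{A.3}$$
On the polytope, $L$ is injective and (3.2) equals $\sum_hc_h\log L_h$. Since $\log u\le u-1$ with equality only at $u=1$, the second identity makes $z^*$ the unique maximiser.

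The point $z$ violates the constraints of the polytope by $O(M)$. By Hoffman's bound there is a Nash equilibrium $x$ with $L(x)=l+O(M)$. Using (A.3) at $x$ and at $z^*$ gives
$$\sum_hc_h\big(L_h(x)-l^*_h\big)\big(1/l_h-1/l_h^*\big)=0.$$
Hence $\|l-l^*\|^2\le O(M)\|l-l^*\|$, and $z-z^*=O(M)$ on $B$ as well. ∎

### A.3 Following a deterministic path

For schedule (3.1), put
$$\mu_t=\frac{M_t}n,\qquad\alpha_t=\theta_t\mu_t=\frac K{t+t_0},\qquad\lambda_t=\frac{\mu_t}{100N\theta_t}=\frac{2048\,\ell_t}{100NM_t^2}.$$
The sequence $\ell_t$ increases and $\ell_t/\tau_t$ decreases. Thus $M_t$ decreases from $M_0=4$, and
$$\theta_t\le\frac{\mu_t}{128}\le\frac1{32},\qquad1-\frac{M_t}{M_{t-1}}\le\frac{\alpha_t}K,\qquad\max\Big\{\frac{M_{t-1}^2}{M_t^2},\frac{\lambda_t}{\lambda_{t-1}}\Big\}\le\frac{\tau_t}{\tau_{t-1}}\le1+\frac{\alpha_t}{16}.\tag{A.4}$$

In any game, $X_t\ge(1-\theta_t(1+M_t))X_{t-1}+\theta_tM_tc$ coordinatewise. Induction gives
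$$X_t\ge\Big(1-\prod_{r\le t}\big(1-\theta_r(1+M_r)\big)\Big)\frac{M_t}{1+M_t}\,c.$$
Let $t_1=\lceil t_0\rceil$. Since $\sum_{r\le t_1}\alpha_r\ge K/2$, we obtain
$$X_{t,h}\ge M_tc_h/10\ge\mu_t/10\qquad(t\ge t_1).\tag{A.5}$$

Call a deterministic interior sequence $(y_t)_{t\ge T}$, with $T\ge t_1$, a *guide* if for all $t>T$ the vectors $v_t=(y_t-y_{t-1})/\theta_t$ and $b_t=b(y_t,M_t)$ satisfy
$$\|v_t\|\le\mu_t/2,\qquad\|b_t\|\le\mu_t/2,\qquad\|v_t-b_t\|^2\le\alpha_t.$$
For a guide put $V_t=\mathrm{KL}(y_t\|X_t)$ and $Z_t=\lambda_tV_t$. By (2.2) and lemma A.1,
$$\Gamma(X_t)\le M_t\Big(1+\sqrt{Z_t/(10\ell_t)}\Big)\qquad(t>T).\tag{A.6}$$

**Lemma A.3.** *For every guide and $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$Z_t\le Z_T+48n+\log(K/\eta)+2\log(1+\log\tau_t)\qquad\text{for all }t\ge T.$$

*Proof.* Fix $t>T$. Write $x=X_{t-1}$ and $y=y_t$, and drop the index $t$ from $v_t$, $b_t$ and the parameters. Put $\rho_h=x_h/y_h$ and
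$$D=\sum_h(\rho_h+1/\rho_h-2)=\sum_h\frac{(x_h-y_h)^2}{x_hy_h}.$$
The update is $X_{t,h}=x_h(1+\theta G_h)$, where
$$G_{ih}=r_i\big(\mathbf 1_{\{a_i=h\}}/x_{ih}-1\big)+Mc_{ih}/x_{ih}-M.$$
We have $\mathbb E_{t-1}G=g(x,M)$. By (A.5), $G_{ih}\ge-5$ and $G_{ih}^2\le2\cdot\mathbf 1_{\{a_i=h\}}/x_{ih}^2+200$.

Use convexity of $\mathrm{KL}(\cdot\|x)$, the identity $\langle x,g(x,M)\rangle=0$, and $-\log(1+u)\le-u+u^2$ for $u\ge-1/2$. They give
$$V_t-V_{t-1}\le\theta A+\theta(\zeta-\mathbb E_{t-1}\zeta)+2\theta^2\beta+200N\theta^2,$$
where
$$A=-\sum_hv_h\log\rho_h+\langle x-y,g(x,M)\rangle,\qquad\zeta=\sum_ir_i\Big(1-\frac{y_{ia_i}}{x_{ia_i}}\Big),\qquad\beta=\sum_i\frac{y_{ia_i}}{x_{ia_i}^2}.$$

*Drift.* Both $\rho-1-\log\rho$ and $\log^2\rho$ lie in $[0,\rho+1/\rho-2]$. So (A.1) gives
$$\begin{aligned}A&\le\sum_hb_h(\rho_h-1-\log\rho_h)+\sum_h(b_h-v_h)\log\rho_h-\mu D\\&\le-\tfrac12\mu D+\sqrt{\theta\mu D}\ \le\ -\tfrac38\mu D+2\theta.\end{aligned}$$

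*Noise.* By (A.5), $|\zeta|\le10N/\mu$ and $2\lambda\theta^2\beta\le2\theta/\mu\le1/64$. Also $\mathbb E_{t-1}\zeta^2\le ND$, and $\mathbb E_{t-1}\beta=\sum_h1/\rho_h\le D+2Nn$. Hence $W=\lambda\theta(\zeta-\mathbb E_{t-1}\zeta)+2\lambda\theta^2\beta$ satisfies $|W|\le1$, and
$$\log\mathbb E_{t-1}e^W\le\mathbb E_{t-1}(W+W^2)\le\lambda\big[\theta\mu D/50+4\theta^2(D+2Nn)\big].$$

Together these estimates give
$$\log\mathbb E_{t-1}e^{\lambda(V_t-V_{t-1})}\le\lambda\big[-\alpha D/4+210Nn\theta^2\big].$$
Moreover $V_{t-1}\le\sum_h(y_h-\theta v_h-x_h)^2/x_h\le2D+5\theta^2\mu$. With (A.4), it follows that
$$\log\mathbb E_{t-1}e^{Z_t}\le\lambda(1-\alpha/8)V_{t-1}+211\lambda Nn\theta^2\le(1-\alpha/16)Z_{t-1}+3n\alpha.$$

*All times at once.* For $Y_t=e^{Z_t-48n}$ we obtain
$$\mathbb E_{t-1}Y_t\le Y_{t-1}^{1-\alpha_t/16}\le Y_{t-1}+\alpha_t/16.$$
Let $H_t=(1+\log\tau_t)^2$. Then $Y_t/H_t+\sum_{r>t}\alpha_r/(16H_r)$ is a non-negative supermartingale. The series is at most $K/16$ by integral comparison, so the value at time $T$ is at most $Ke^{Z_T}$. Ville's maximal inequality, applied conditionally on $\mathcal F_T$, gives $\sup_tY_t/H_t\le Ke^{Z_T}/\eta$ with probability at least $1-\eta$. ∎

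### A.4 Convergence of MBL-DPU in monotone games

We construct one guide for each part of theorem 3.1.

**Lemma A.4.** *For every $K\ge32$ there is a guide, starting at some time $T$, with $y_t=x^c+O(M_t)$.*

*Proof.* We shift $c$ slightly, so that the vector field at the shifted equilibrium matches the velocity of that equilibrium. Let $\vartheta=1/(4nK)$. For $q\in\mathcal T$ and small $M$, let $p_q(M)$ be the mutation equilibrium with parameter $c+\vartheta Mq$.

Take $p=p_q(M)$, $\tilde p=p_{\tilde q}(M)$ and $w_h=1-\tilde p_h/p_h$. By (A.1),
$$\sum_h(c_h+\vartheta M\tilde q_h)\frac{w_h^2}{1-w_h}=\vartheta M\langle q-\tilde q,w\rangle.$$
For small $M$ the left side is at least $\|w\|^2/(2n(1+\|w\|))$. Consequently, for small $M$,
$$\|p-\tilde p\|\le\|w\|\le M\|q-\tilde q\|/K.\tag{A.7}$$

With $\tilde q=0$ and lemma A.2, this gives $p_q(M)=x^c+O(M)$. The Puiseux expansion then gives $p_q'(M)=P(q)+O(M^\epsilon)$ for some $P(q)\in\mathcal T$ and $\epsilon>0$. By (A.7), $P$ is a contraction. Let $q$ be its fixed point and put $y_t=p_q(M_t)$.

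By construction $b_t=-\vartheta M_t^2q$. Differentiating (3.1) shows that
$$\frac{M_{t-1}-M_t}{\theta_t}=\frac{M_t\,(1+O(1/\log t))}{4(t+t_0)\theta_t}=\vartheta M_t^2\big(1+O(1/\log t)\big).$$
Thus $v_t$ and $b_t$ are $O(M_t^2)$, and $\|v_t-b_t\|^2=O(M_t^4/\log^2t)=o(\alpha_t)$. The guide conditions hold for all large $t$. ∎

**Lemma A.5.** *Let $K\ge32\sqrt{Nn}$. There is a guide starting at $t_1$ with $y_{t_1}=z(M_{t_1})$.*

*Proof.* Define $y_t$ by the implicit step $y_t=y_{t-1}+\theta_tb(y_t,M_t)$. This says that $y_t$ is the mutation equilibrium with strength $M_t+1/\theta_t$ and parameter proportional to $M_tc+y_{t-1}/\theta_t$, so it exists. Induction gives $y_t\ge M_tc/(1+M_t)$, and hence $g_h(y_t,M_t)\in[-5,2]$.

Here $v_t=b_t$. It therefore suffices to prove
$$E_t:=\sum_hy_{t,h}\,g_h(y_t,M_t)^2\le\mu_t^2/4.$$
We use induction, starting from $E_{t_1}=0$. Drop the index $t$ and mark time $t-1$ with a superscript minus. Then $v_h=y_hg_h$ and $y_h^-/y_h=1-\theta g_h\in[1/2,2]$.

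Put $\Delta=M^--M$ and $J=\sum_hc_hv_h^2/(y_hy_h^-)$. Note that $J\ge E/n$ and $|\sum_hc_hg_h|\le\sqrt{2NJ}$. By (A.1),
$$E-\langle v,g^-\rangle=-\theta M^-J-\Delta\sum_hc_hg_h\le-\tfrac34\theta M^-J+R,\tag{A.8}$$
where, by (A.4) and the choice of $K$,
$$R=\frac{2N\Delta^2}{\theta M^-}\le\frac{\theta\mu^-\mu^2}{512}.$$

We apply (A.8) twice. First, $\langle v,g^-\rangle\le\sqrt{2EE^-}\le E^-+E/2$. So $E\le2E^-+2R\le(\mu^-)^2$, and therefore $v_h\le\mu^-\le M^-c_h$.

Second, this bound on $v_h$ gives
$$2\langle v,g^-\rangle\le E^-+\sum_h\frac{v_h^2}{y_h^-}=E^-+E+\theta\sum_h\frac{v_h^3}{y_hy_h^-}\le E^-+E+\theta M^-J.$$
Substituting in (A.8) and using (A.4),
$$\Big(1+\frac{\theta\mu^-}2\Big)E\le E^-+2R\le\frac{\mu^2}4\Big(1+\frac{\theta\mu^-}{16}+\frac{\theta\mu^-}{64}\Big).$$
This completes the induction. ∎

*Proof of theorem 3.1.* (i) Use the guide of lemma A.4. Since $\eta$ in lemma A.3 is arbitrary, $\limsup Z_t/\ell_t\le2$ almost surely. So $V_t=O(M_t^2)$, and Pinsker's inequality gives $\|X_t-x^c\|=O(M_t)$. By (A.6), $\limsup\Gamma(X_t)/M_t\le3/2$. For $K=32$ we have $M_t\sim16\sqrt n\,(\log\log t/t)^{1/4}$.

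(ii) For $t\le t_1$ we have $M_t\ge2$, and the claim is trivial. For later times use the guide of lemma A.5. If $M\ge2$, then (RMD) gives $z(M)\le Mc/(M-1)\le2c$. Also $X_{t_1}\ge c/5$ by (A.5). Hence $V_{t_1}\le N\log10$ and $Z_{t_1}\le12\ell_{t_1}$. Lemma A.3 with $\eta=\delta$ gives $Z_t\le60\ell_t$ for all $t\ge t_1$. Now (A.6) gives $\Gamma(X_t)\le(1+\sqrt6)M_t\le4M_t$. ∎

### A.5 The lower bound

We prove theorem 3.2 for Matching Pennies with idle strategies. The argument shows that a smaller Nash gap would allow too little mutation to damp the sampling noise.

Put
$$s_i=x_{i1}+x_{i2},\qquad j_i=1-s_i,\qquad u_i=\frac{x_{i1}-x_{i2}}{s_i},\qquad w=u_1+\mathrm iu_2\in\mathbb C,\qquad d=j_1-j_2.$$
Direct calculation gives $4\Gamma=\sum_i(j_i+s_i|u_i|)$. Let $\varepsilon_t=\kappa\sqrt n\,(\log\log t/t)^{1/4}$, with an absolute constant $\kappa$ chosen in step 4. Call $X_t$ *close* if $j_1+j_2+|w|\le\varepsilon_t$ at time $t$. For large $t$, this follows from $\Gamma(X_t)\le\varepsilon_t/8$.

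Suppose that, with positive probability, $X_t$ is close for all large $t$. We derive a contradiction, which proves the theorem with $\kappa_0=\kappa/8$. All times below are large. The letter $C$ denotes absolute constants, independent of $n$ and $\kappa$. Constants in $O(\cdot)$ may depend on all the fixed data.

**Step 1: constraints on the schedule.** Follow one trajectory that is eventually close. Since $1-2/n\ge1/3$,
$$j_{1,t}\ge(1-\theta_t-\theta_tM_t)j_{1,t-1}+\theta_tM_t/3.$$
Once $j_{1,t-1}\le1/6$, this gives $\theta_tM_t/6\le j_{1,t}-j_{1,t-1}+\theta_tj_{1,t-1}$. Summing,
$$\sum_{a<t\le b}\theta_tM_t\le6\varepsilon_a\Big(1+\sum_{a<t\le b}\theta_t\Big).\tag{A.9}$$
In particular $\theta_tM_t\le C\varepsilon_t$.

In each round some player receives at least $1/2$. The probability of that player's chosen strategy was at most $2/3$, so it rises by at least $\theta_t/6-\theta_tM_t$. Since consecutive states are close, $\theta_t\le C\varepsilon_t$. The schedule is deterministic, so these bounds do not depend on the trajectory.

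**Step 2: the local dynamics.** Let $X_{t-1}$ be close and put $\mu_t=M_t/n$. Let $\chi_i$ be $1$, $-1$ or $0$ according as player $i$ chooses $1$, $2$ or an idle strategy. With primes denoting updated values, the update gives exactly
$$u_i'-u_i=\theta\,\frac{r_i(\chi_i-u_i|\chi_i|)-2\mu u_i}{s_i'}.$$
Here $|s_i'-s_i|\le C\theta(1+M)$, and $s_i'$ varies by at most $C\theta$ over the outcomes of the round. Further,
$$\mathbb E_{t-1}\big[r_i(\chi_i-u_i|\chi_i|)\big]=\tfrac12s_i(1-u_i^2)(f_{i1}-f_{i2}),$$
with $f_{11}-f_{12}=s_2u_2$ and $f_{21}-f_{22}=-s_1u_1$.

Whenever $r_i\chi_i\ne0$ we have $r_i=|\chi_i|=1$, so $s_i'$ takes the same value on all such outcomes. Using also $\theta M=n\theta\mu\le\mu$, we get
$$\big|\mathbb E_{t-1}w'-(1-\mathrm i\theta s_1/2)w\big|\le C\theta\big(\mu+|d|+\varepsilon_t^2+\theta\big)|w|.$$
We can therefore write
$$w_t=\beta_tw_{t-1}+\theta_t\xi_t,\qquad\big|\log|\beta_t|\big|\le C_0\theta_t\big(\mu_t+|d_{t-1}|+\varepsilon_t^2+\theta_t\big),\tag{A.10}$$
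where $C_0$ is absolute, $\beta_t$ is $\mathcal F_{t-1}$-measurable and $\mathbb E_{t-1}\xi_t=0$.

The noise $\xi_t$ is within $C\varepsilon_t$ of $r_1\chi_1+\mathrm ir_2\chi_2$. This variable takes each of the values $\pm1,\pm\mathrm i$ with probability $1/4+O(\varepsilon_t)$. Thus
$$|\xi_t|\le2,\qquad\mathbb E_{t-1}\big(\operatorname{Re}(\omega\xi_t)\big)^2\ge1/4\quad\text{whenever }|\omega|=1.\tag{A.11}$$

For the idle masses, with the upper sign for player 1,
$$\mathbb E_{t-1}j_i'-j_i=\theta\Big[-\tfrac12j_i(1-j_i)\mp\tfrac12j_is_1s_2u_1u_2+M(1-2/n-j_i)\Big].$$
The conditional variance of $j_i'$ is at most $\theta^2j_i$. Subtracting gives $|\mathbb E_{t-1}d'|\le(1-\theta/4)|d|+C\theta\varepsilon_t^3$, and so
$$\mathbb E_{t-1}d_t^2\le(1-\theta_t/4)d_{t-1}^2+C\theta_t\varepsilon_t^6+C\theta_t^2\varepsilon_t.\tag{A.12}$$

**Step 3: all terms in the bound (A.10) except $\theta_t\mu_t$ are summable.** Let $\nu$ be the first time $t\ge T$ at which $X_t$ is not close. Choose $T$ so that $p=\Pr(\nu=\infty)>0$. On $I_k=(2^k,2^{k+1}]$ put $S_k=\sum\theta_t$, $Q_k=\sum\theta_t^2$ and $\varepsilon=\varepsilon_{2^k}$.

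Sum the expected increments of $|w_t|^2$ over $t\in I_k$ with $t\le\nu$. Even at $t=\nu$ we have $|w_t|\le C\varepsilon$. So (A.9)–(A.11) give
$$pQ_k\le C\varepsilon^2+C\varepsilon^3S_k.$$
Since $S_k^2\le2^kQ_k$ and $2^k\varepsilon^4=O(\log k)$, it follows that
$$Q_k=O(\varepsilon^2\log k),\qquad\varepsilon S_k=O(\log k).\tag{A.13}$$
Hence $\sum\theta_t\varepsilon_t^2<\infty$, and $H(t):=\sum_{r>t}\theta_r^2=O(t^{-1/3})$.

Summing (A.12) gives $\mathbb E\sum_{t\in I_k,\,t\le\nu}\theta_td_{t-1}^2=O(\varepsilon^2)$. By Cauchy–Schwarz,
$$\mathbb E\sum_{t\in I_k,\,t\le\nu}\theta_t|d_{t-1}|=O\big(\sqrt{\varepsilon\log k}\big),$$
which is summable in $k$.

Now increase $T$, and let $\nu$ also stop at the first $t$ with $\sum_{r=T}^t\theta_{r+1}|d_r|>1$. We still have $\Pr(\nu=\infty)>0$. By Lévy's zero-one law, we may condition on a finite history and assume $\Pr(\nu=\infty)\ge1/2$. From here on we consider only times after that history.

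Put $\Lambda_t=C_0\sum_{r\le t}\theta_r\mu_r$. For a starting time $a$, define
$$\Pi_t=\prod_{a<r\le t}\beta_r,\qquad\zeta_t=\operatorname{Re}(\xi_t/\Pi_t)\qquad(a<t\le\nu),$$
and $\zeta_t=0$ for $t>\nu$. By (A.10), for $a<t\le\nu$,
$$\big|\log|\Pi_t|\big|\le C+\Lambda_t-\Lambda_a,\qquad\sum_{a<r\le t}\theta_r\zeta_r=\operatorname{Re}(w_t/\Pi_t-w_a).\tag{A.14}$$

**Step 4: the total damping is small.** Put $m_k=\varepsilon_{2^k}S_k/n$. By (A.9),
$$\Lambda_{2^{k+1}}-\Lambda_{2^k}\le6C_0(m_k+\varepsilon_{2^k}).$$
Fix an absolute $\eta\in(0,1)$ with $6C_0\eta\le1/40$, and call $k$ *heavy* if $m_k>\eta$.

For a large heavy $k$, take $a=2^k$ and $\varepsilon=\varepsilon_a$. Choose $b\in I_k$ such that $S=\sum_{a<t\le b}\theta_t$ lies in $[\eta n/\varepsilon,\,2n/\varepsilon]$. By (A.9), $\Lambda_b-\Lambda_a\le C$. So for $t\in(a,b]$, (A.11) and (A.14) give
$$|\zeta_t|\le C,\qquad\mathbb E_{t-1}\zeta_t^2\ge\mathbf 1_{\{\nu\ge t\}}/C,\qquad\Big|\sum_{a<r\le b}\theta_r\zeta_r\Big|\le C\varepsilon.$$
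Taking second moments and using $\Pr(\nu=\infty)\ge1/2$, we find $\sum_{a<t\le b}\theta_t^2\le C\varepsilon^2$.

Let $\gamma=C'\varepsilon/S$, which tends to $0$ as $k\to\infty$. Let $\widetilde\Pr$ have density $L=\prod_{a<t\le b}(1+\gamma\zeta_t)$. Under $\widetilde\Pr$, the conditional mean of $\zeta_t$ is $\gamma\,\mathbb E_{t-1}\zeta_t^2$. On $\{\nu>b\}$, the compensator of $\sum\theta_t\zeta_t$ is therefore at least $C'\varepsilon/C$. The sum itself is at most $C\varepsilon$, and its martingale part has variance at most $C\varepsilon^2$. For a large absolute $C'$, Chebyshev's inequality gives $\widetilde\Pr(\nu>b)\le1/4$.

Since $\widetilde\Pr(\nu>a)=\Pr(\nu>a)\ge1/2$, we have $\widetilde\Pr(\nu\in I_k)\ge1/4$. By Cauchy–Schwarz,
$$\Pr(\nu\in I_k)\ge\frac1{16\,\mathbb EL^2}\ge\frac{e^{-C\gamma^22^k}}{16}\ge\frac{e^{-C2^k\varepsilon^4/n^2}}{16}\ge\frac{k^{-C\kappa^4}}{16}.$$
Choose $\kappa$ so that $C\kappa^4\le1/2$ in the last expression.

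The events $\{\nu\in I_k\}$ are disjoint, so $\sum_{k\text{ heavy}}k^{-1/2}<\infty$. Hence only $O(\sqrt m)$ indices $k\le m$ are heavy. With (A.13), we get $\Lambda_{2^m}\le m/40+O(\sqrt m\log m)$, and thus
$$e^{\Lambda_t}=O(t^{1/20}).\tag{A.15}$$

**Step 5: the noise cannot die out.** The positive sequence $H(t)e^{4\Lambda_t}$ tends to zero. So there are infinitely many times $a$ with
$$H(t)\le H(a)e^{-4(\Lambda_t-\Lambda_a)}\qquad\text{for all }t\ge a.$$
Fix such an $a$. For $t>a$ put $\pi_t=\theta_t^2/H(a)$ and $l_t=\Lambda_{t-1}-\Lambda_a$. The weights $\pi_t$ sum to one and give mass at most $e^{-4l}$ to $\{t:l_t\ge l\}$. Hence $\sum\pi_te^{2l_t}\le2$, and Jensen's inequality gives $\sum\pi_te^{-2l_t}\ge1/2$.

Condition on any history up to time $a$ with $\Pr(\nu=\infty\mid\mathcal F_a)\ge1/2$. Since $\Lambda_t-\Lambda_{t-1}\le1$, (A.11) and (A.14) give $|\zeta_t|\le Ce^{l_t}$ and $\mathbb E_a\zeta_t^2\ge e^{-2l_t}/C$. By orthogonality and Burkholder's inequality, the centred variable $Y=\sum_{t>a}\theta_t\zeta_t$ satisfies
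$$\mathbb E_aY^2\ge H(a)/C,\qquad\mathbb E_aY^4\le CH(a)^2.$$
For a conditionally independent copy $Y'$, Cauchy–Schwarz gives
$$\Pr(Y\ne Y'\mid\mathcal F_a)\ge\frac{\big(\mathbb E_a(Y-Y')^2\big)^2}{\mathbb E_a(Y-Y')^4}\ge\frac1C.$$

On $\{\nu=\infty\}$, (A.15) gives $w_t/\Pi_t\to0$, so $Y$ equals the fixed number $-\operatorname{Re}w_a$. Therefore $\Pr(\nu=\infty\mid\mathcal F_a)^2\le1-1/C$.

Thus, at infinitely many deterministic times $a$, the probability $\Pr(\nu=\infty\mid\mathcal F_a)$ is uniformly bounded away from $1$. By Lévy's zero-one law $\Pr(\nu=\infty)=0$, a contradiction. ∎

### A.6 Globally stable mutation equilibria

*Proof of proposition 3.3.* As the unique zero of $b(\cdot,M)$ in $\mathcal D$, the function $z(M)$ is continuous and semialgebraic. It has a limit $x^*$, which is a Nash equilibrium by (2.2).

Let $\Phi_M$ be the flow of (RMD). Global asymptotic stability on the compact set $\mathcal D$ implies uniform attraction. So for each $M$ and $k$, some image $\Phi_M(\mathcal D,T)$ lies in the open ball of radius $1/k$ about $z(M)$. This persists for nearby $M$ by continuity, and for larger $T$ because the images are nested. By compactness, a single $T_k$ works for all $M\in[\bar M/(k+1),\bar M]$.

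Write $X_t-X_{t-1}=\theta_t(b(X_{t-1},M_t)+\xi_t)$, and put $s_t=\sum_{r\le t}\theta_r$. The martingale differences $\xi_t$ are bounded independently of the schedule. By Gronwall's inequality there is $\eta_k>0$ such that
$$\|X_t-\Phi_{M_t}(X_a,s_t-s_a)\|\le1/k$$
whenever $s_t-s_a\le T_k+1$ and, for all $r\in(a,t]$,
$$\theta_r\le\eta_k,\qquad\Big\|\sum_{a<m\le r}\theta_m\xi_m\Big\|\le\eta_k,\qquad|M_r-M_t|\le\eta_k.$$
By Doob's inequality there is a time $a_k$ such that, with probability at least $1-2^{-k}$, the first two conditions hold for all $r>a\ge a_k$. This time does not depend on $(M_t)$ or $X_0$.

Choose increasing numbers $S_k\ge s_{a_k}+T_k+1$. Let $M(s)$ equal $\bar M$ up to $S_1$, and interpolate linearly between the values $M(S_k)=\bar M/k$. Make the gaps so large that $M(\cdot)$ varies by at most $\eta_k$ on each interval of length $T_k+1$ ending in $[S_k,S_{k+1}]$. Put $M_t=M(s_t)$.

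For $s_t\in[S_k,S_{k+1}]$, pick $a\ge a_k$ with $s_t-s_a\in[T_k,T_k+1]$. On the event above, $\|X_t-z(M_t)\|\le2/k$. The Borel–Cantelli lemma completes the proof. ∎

### A.7 Potential games

*Proof of proposition 3.4.* For $t>t_1$, write $x=X_{t-1}$ and $X_{t,h}=x_h(1+\theta_tG_h)$ as in lemma A.3. By (A.5), $\mathbb E_{t-1}G_h^2=O(1/M_t)$. Put
$$F_t=U(X_t)+M_t\sum_hc_h\log X_{t,h},\qquad E_t=\sum_hx_h\,g_h(x,M_t)^2.$$
Then $F_t=U(X_t)+O(t^{-1/5})$. Since $M_t$ decreases, Taylor expansion gives
$$F_t-F_{t-1}\ge\theta_t\sum_h(x_hf_h(x)+M_tc_h)G_h-O(\theta_t^2)\Big(1+M_t\sum_hG_h^2\Big).$$
The first sum is bounded and has conditional mean $E_t$. The last bracket has bounded mean.

Because $\sum t^{2/5}\theta_t^2<\infty$, the martingale series and the error series almost surely have tails $O(t^{-1/5})$. Up to these convergent series, the bounded sequence $F_t$ is non-decreasing. So $U(X_t)$ has a limit $U_\infty$, and
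$$R_t:=\sum_{r>t}\theta_rE_r\le|U_\infty-U(X_t)|+O(t^{-1/5}).$$

Let $E^0(x)=\sum_hx_h(f_h-\bar f)^2$. Its zeros are critical points of $U$ on faces of $\mathcal D$, so $U$ takes only a finite set $\mathcal V$ of values on them. The Łojasiewicz inequality gives $\operatorname{dist}(U,\mathcal V)\le C(E^0)^\gamma$. Also $E^0(X_{r-1})\le2E_r+O(M_r)$ by (A.5).

For large $t$ we have $\sum_{t<r\le2t}\theta_r\ge t^{1/5}$. Hence some $r\in(t,2t]$ has $E^0(X_{r-1})=O(t^{-1/5})$. It follows that $U_\infty\in\mathcal V$, and then that $R_{2t}\le R_{r-1}=O(t^{-\gamma/5})$.

Consider a window $(t,t']$ over which the $\theta_r$ sum to between $\log^2t$ and $\log^2t+1$. Since $\|b(X_{r-1},M_r)\|^2\le E_r$, the drift moves the process by $O(\sqrt{R_t}\log t)=o(1)$ within the window. The noise moves it by $o(1)$ as well.

Suppose that $f_h(X_t)-\bar f(X_t)\ge2\epsilon>0$ for some $h$ and infinitely many $t$. For large such $t$, we have $g_h\ge\epsilon$ throughout the window. Since $\sum\theta_r^2/M_r<\infty$, the inequality $\log(1+u)\ge u-u^2$ gives
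$$\log X_{t',h}-\log X_{t,h}\ge\epsilon\log^2t-o(1).$$
By (A.5) the left side is at most $O(\log t)$, a contradiction. Thus $\Gamma(X_t)\to0$.

Finally, the steps tend to zero, so the limit set of $(X_t)$ is connected. If there are finitely many Nash equilibria, it is a single one of them. ∎
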